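\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\tok}{\mathsf{tok}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\edge}{\mathsf{edge}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\seen}{\Diamond}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\GeLU}{GeLU}

\title{From Prefixes to Patterns: A Short Proof of\\ Progressive Substructure Identification in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

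\begin{document}
\maketitle

\begin{abstract}
Dai et al.\ (2025) showed that a log-precision Transformer with $m+2$ layers and hidden dimension $O(n^k)$ can read an $n$-node graph and a $k$-node pattern as text, and mark the matches of each stage of an $m$-step filtration of the pattern, one stage per layer. Their proof uses selective attention, normalization of adjacency matrices, approximate multiplication, and a recurrence along the filtration. \emph{How much of this does the theorem need?} We prove it with none of the four. Our proof applies one test twice: ``$p$ has appeared and $q$ has not.'' The first application recognizes the edges, and the second finds the pattern edges that a candidate match fails to preserve. All attention is uniform, no positional embedding is used, and the output is exact in fixed-point arithmetic.
\end{abstract}

\section{Introduction}

Language models can often find a small pattern in a graph that is given to them as text. To account for this, Dai et al.~\cite{dai} introduced Induced Substructure Filtration, in which successive layers identify growing parts of the pattern. Their main theorem \cite[Theorem~3.3]{dai} says that a decoder-only Transformer can realize every such filtration, and their extraction theorems build on it. What must a Transformer be able to do for this theorem to hold?

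The proof in \cite{dai}, the only one we know, treats the task as arithmetic. One lemma reconstructs the $0/1$ adjacency matrices of the graph and the pattern. A second multiplies their entries in order to pass from one stage of the filtration to the next. Together they rest on four simulation lemmas of Feng et al.~\cite[Lemmas C.1, C.2, C.7, C.8]{feng}, for multiplication, ReLU networks, conditional COPY and conditional MEAN.

In this work we only ever distinguish zero from nonzero. Uniform attention tells whether something has appeared so far, and a single neuron computes ``$p$ and not $q$.'' Two observations make this enough. First, both input formats list the source vertices in order, so the current source is $u$ exactly when $u$ has appeared as a source and no larger vertex has. Second, an injective map fails to be a match exactly when some pattern edge has appeared and its image has not. Our contributions are the following.
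\begin{enumerate}
\item We prove the theorem from these two observations and one elementary lemma, without importing any result about Transformers.
\item The same proof gives one uniform head per layer, no positional embedding, and hidden dimension at most $12n^k$ for all $n\ge k\ge1$ and all $m$.
\item We add two short consequences, which the main proof does not use: the pattern extraction theorem of \cite{dai}, and a version for plain tokens listed in any order.
\end{enumerate}

\section{Preliminary}

\subsection{Problem formulations}

\paragraph{Textual graph representations}
Let $G=(V,E)$ and $G'=(V',E')$ be directed graphs, with loops allowed, on disjoint vertex sets ordered as
\[
v_1<\dots<v_n<v'_1<\dots<v'_k,\qquad n\ge k\ge 1 .
\]
We use the two formats defined in \cite{dai}. Both run through the vertices $u$ in increasing order. The adjacency list $\mathsf{AL}$ writes $u$, a colon, and the out-neighbors of $u$, with commas between blocks. The edge list $\mathsf{EL}$ writes a pair $u\,v$ for each out-neighbor $v$ of $u$, with bars between pairs. For example,
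\[
v_1:v_2\;v_3\;,\;v_2:v_3\;,\;v_3:{}
\qquad\text{and}\qquad
v_1\;v_2\mid v_1\;v_3\mid v_2\;v_3
\]
describe the same graph. A vertex token is a \emph{target} if it is written as an out-neighbor, and a \emph{source} otherwise.

\paragraph{Input query}
The input consists of $G$, a separator, and $G'$, with each graph in either format. It has fewer than $8n^2$ tokens, and it has the following property.
\begin{quote}
$(\star)$ The sources appear in nondecreasing order. A pair $(u,v)$ lies in $E\cup E'$ if and only if some target token $v$ has $u$ as its most recent source.
\end{quote}
As in the proof of the Adjacency Matrix Extraction lemma of \cite{dai}, the embedding of a vertex token may record both the vertex and its role as source or target. Section~\ref{sec:input} removes this convention.

\subsection{Model settings}

\paragraph{Architecture}
We use the model of \cite{feng,precision}, on which \cite{dai} relies. Each layer adds to the residual stream the output of causal softmax attention, and then the output of a feed-forward network (FFN) with one hidden layer. The activation is $\GeLU(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function. The \emph{hidden dimension} bounds both the length of the residual stream and the number of neurons in each FFN. The \emph{output at a layer} is the content of a fixed block of coordinates at the last position after that layer.

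\paragraph{Precision}
Log-precision means that each number is stored in $O(\log n)$ bits. Among the formats in \cite[Appendix A.3]{feng} we take fixed point with rounding to nearest; Remark~\ref{rem:format} treats the others. Throughout, $M$ is the least power of two with $M\ge 9n^2$. Stored numbers are polynomially bounded multiples of $1/M$, and the result of each matrix product, softmax and activation is rounded to the nearest such multiple.

\section{Substructure Identification from Prefixes}\label{sec:main}

\subsection{Induced Substructure Filtration with uniform attention}

The definitions below are those of \cite{dai}, and we keep their numbering.

\begin{definition}[Filtration]
A \emph{$k$-node $m$-filtration} is a chain $\varnothing\ne V'_1\subseteq\dots\subseteq V'_m=V'$. Its $i$-th stage is the induced subgraph $G'[V'_i]$.
\end{definition}

\begin{definition}[Subgraph Isomorphism Indicator Tensor]\label{def:tensor}
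For $S\subseteq V'$, a map $\varphi:S\to V$ is a \emph{match} of $G'[S]$ if it is injective and sends every edge of $G'[S]$ to an edge of $G$. An \emph{indicator tensor} $\mathcal T(G,G'[S])$ has one entry for each of the $n^{|S|}$ maps $\varphi$. The entry is $1$ if $\varphi$ is a match and is at most $0$ otherwise. We write $\mathsf{vec}$ for the list of entries in lexicographic order.
\end{definition}

\begin{theorem}[Progressive Identification]\label{thm:main}
Fix $n\ge k\ge1$ and a $k$-node $m$-filtration. There is a log-precision Transformer with $m+2$ layers, one head per layer, and hidden dimension at most $12n^k$ such that, for all $G$ and $G'$ and each $i\in\{1,\dots,m\}$, the output at layer $i+2$ is $\mathsf{vec}(\mathcal T(G,G'[V'_i]))$. Its query and key matrices are zero, and it has no positional embedding.
\end{theorem}

The proof is in Appendices~\ref{app:lemma} and~\ref{app:main}. Table~\ref{tab:compare} shows what replaces each step of the original argument.

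\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & Dai et al.~\cite{dai} & This paper\\
\midrule
Recognize an edge & conditional COPY, then decode an index & prefix average, one neuron\\
Collect the edges & conditional MEAN & prefix average\\
Restore $0/1$ entries & clipping network & not needed\\
Bring $G$ and $G'$ together & COPY from marked end tokens & not needed\\
Compare two edges & approximate multiplication & one neuron of the same kind\\
Obtain stage $i$ & recurrence from stage $i-1$ & linear readout\\
\bottomrule
\end{tabular}
\end{table}

The test ``has appeared'' also lets the model print a match without keeping track of its position in the answer.

\begin{assumption}[Unique Match]\label{ass:unique}
The pattern $G'$ has exactly one match $\varphi^*$ in $G$.
\end{assumption}

\begin{theorem}[Pattern Extraction]\label{thm:extract}
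Fix $n\ge k\ge1$. There is a log-precision Transformer with four layers, one uniform head per layer, and hidden dimension $O(n^k)$ that, on every input satisfying Assumption~\ref{ass:unique}, generates $\varphi^*(v'_1),\dots,\varphi^*(v'_k)$ and stops.
\end{theorem}

Here generated vertices have a third role, \emph{answer}. It takes the place of the one-hot answer positions used in \cite[Theorem~3.5]{dai}.

\subsection{Impact of the input conventions}\label{sec:input}

The construction for Theorem~\ref{thm:main} uses neither the FFN of layer~2 nor the head of layer~3. These two layers can therefore be merged. In particular, with $m=1$, two layers suffice for $\mathcal T(G,G')$. The layer saved can instead be spent on computing the roles.

\begin{proposition}[Plain Tokens in Any Order]\label{prop:plain}
Suppose that token embeddings do not record roles, and that the blocks or edges of each graph come in any order. Then Theorem~\ref{thm:main} still holds with $m+2$ layers, one head per layer and hidden dimension $O(n^k)$, if positional embeddings and nonzero queries and keys are allowed.
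\end{proposition}

\section{Related work}

\paragraph{Transformers on graph problems}
The progressive identification and extraction theorems are due to Dai et al.~\cite{dai}. From their proof we keep the layout, with one coordinate per possible edge collected by averaging, and the idea of penalizing a tuple for each missing edge. Sanford et al.~\cite{sanfordgraph} classify graph tasks by the depth and width they require. Yehudai et al.~\cite{yehudai} count copies of a fixed pattern with embedding dimension $O(n^{2-1/k})$, in a model where a token is a whole adjacency row and the feed-forward maps are arbitrary functions. Bechler-Speicher et al.~\cite{tokenization} show that the required depth depends on the tokenization. Ma and Sojoudi~\cite{ma} pair the endpoints of an edge by a copying layer in their construction for graph search.

\paragraph{Logic in Transformers}
Our two operations are standard. Uniform attention implements prefix counting in Yang and Chiang~\cite{yang}. Li and Cotterell~\cite{li} characterize fixed-precision Transformers by the temporal operator ``at some point in the past,'' and we borrow the symbol $\seen$ from that logic. Approximating ReLU by a rescaled GeLU appears in \cite{feng}. Obtaining hard attention from a score margin and finite precision, which we need only for Proposition~\ref{prop:plain}, appears in \cite{sanfordparallel}. The quadratic score used there to select the previous token is also standard, and a version of it occurs in \cite{dai}. What we add is the reduction of the whole theorem to two uses of one zero test, equations \eqref{eq:edge} and~\eqref{eq:miss}.

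\section{Conclusion}

Progressive substructure identification requires only the ability to notice that one thing has appeared and another has not. In our construction all stages of the filtration are linear readouts of the same neurons, and the filtration only determines which readout each layer displays.

\appendix

\section{Limitation}

These results concern what a Transformer can represent, and they make no claim about what training finds. We do not revisit the further theorems of \cite{dai} on multiple matches, multiple shapes, decompositions, or node attributes.

\section{Theoretical Analysis}

\subsection{Technical Lemma}\label{app:lemma}

A \emph{flag} is a linear function of the residual stream whose value at every position is a nonnegative integer. We read a positive value as ``true,'' so a sum of flags is their ``or.'' Every embedding will have a coordinate equal to $1$, which supplies constants.

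\begin{lemma}[Two Operations]\label{lem:ops}
On sequences of length at most $M$, the following are computed exactly.
\begin{enumerate}
\item[(i)] \emph{``Has appeared.''} One head with zero queries and keys computes, for any number of flags $f$ at once,
\[
\seen f(t)=c_t\sum_{s\le t}f(s),\qquad\text{where } c_t\in\{1,\dots,M\}.
\]
\item[(ii)] \emph{``And not.''} For flags $p$ and $q$ with $p\le M^4$, one FFN neuron computes
\[
p\setminus q:=\ReLU(p-M^4q)=\begin{cases}p,&q=0,\\ 0,&q>0.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each attention weight at position $t$ is $1/t\in[1/M,1]$, so it rounds to $c_t/M$ with $c_t\in\{1,\dots,M\}$. Take $Mf$ as the value.

(ii) Let $z=p-M^4q$, an integer. Feed $Mz$ to the neuron and divide its outgoing weights by $M$. If $z=0$, the neuron gives $0$. Otherwise $a=M|z|\ge M$, and the Gaussian tail bound gives
\[
|\GeLU(Mz)-\ReLU(Mz)|=a\,\Phi(-a)\le \frac{e^{-a^2/2}}{\sqrt{2\pi}}<\frac1{2M}.
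\]
Hence the activation rounds to $M\ReLU(z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For each $u\in V\cup V'$, the embedding has $0/1$ flags $\src_u$ and $\tgt_u$, which say that the token is $u$ as a source or as a target. Apart from the constant $1$, all other coordinates start at zero. If $k=1$, then only pairs with $u=v$ are needed below, and we omit the others.

\emph{Layer 1: recognize the edges.}
The head writes all $\seen\src_u$, which are at most $M^2$. For $(u,v)\in V^2\cup V'^2$, the FFN writes
\begin{equation}\label{eq:edge}
\edge_{uv}=\seen\src_u\setminus\Big(1-\tgt_v+\sum_{w>u}\seen\src_w\Big).
\end{equation}
This is positive exactly when the current token is the target $v$ and $u$ is the largest source so far. By $(\star)$, the largest source so far is the most recent one.

\emph{Layer 2: collect them.}
The head writes all $\seen\edge_{uv}$, which are at most $M^4$, and the FFN is zero. By $(\star)$, at the last position $\seen\edge_{uv}$ is positive if and only if $(u,v)\in E\cup E'$.

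\emph{Layers $3,\dots,m+2$: read off the tensors.}
The heads output zero. All these FFNs have the same neurons: the constant $1=1\setminus0$ and, for $x,y\in V'$ and $u,v\in V$,
\begin{equation}\label{eq:miss}
\miss_{xy,uv}=\seen\edge_{xy}\setminus\seen\edge_{uv}.
\end{equation}
At the last position, this is at least $1$ if $(x,y)\in E'$ and $(u,v)\notin E$, and it is $0$ otherwise. So for $\varphi:V'_i\to V$, the number
\begin{equation}\label{eq:tau}
\tau_i(\varphi)=\ind[\varphi\text{ is injective}]-\sum_{x,y\in V'_i}\miss_{xy,\varphi(x)\varphi(y)}
\end{equation}
is $1$ if $\varphi$ is a match and at most $0$ otherwise. That is, $\tau_i=\mathsf{vec}(\mathcal T(G,G'[V'_i]))$.

The first term of \eqref{eq:tau} does not depend on the input, so $\tau_i$ is a fixed linear function of the neurons. Pad each $\tau_i$ with zeros to length $n^k$, put $\tau_0=0$, and let the FFN of layer $i+2$ add $\tau_i-\tau_{i-1}$ to one common block of $n^k$ coordinates. After layer $i+2$ this block holds $\tau_i$.

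\emph{Size.}
There are at most $2n^k$ pairs in \eqref{eq:edge}. The residual stream therefore has at most $1+3(n+k)+4n^k+n^k\le12n^k$ coordinates. The number of neurons \eqref{eq:miss} is $n$ if $k=1$, and $k^2n^2\le4n^k$ if $2\le k\le n$. All weights and values are multiples of $1/M$ of magnitude at most $M^9$, so $O(\log n)$ bits suffice.
\end{proof}

\begin{remark}[Induced copies]
Definition~\ref{def:tensor} follows the formal definition in the appendix of \cite{dai}, which asks only that edges be preserved. To preserve non-edges as well, add the neurons $\seen\edge_{uv}\setminus\seen\edge_{xy}$ and subtract them in \eqref{eq:tau} in the same way.
\end{remark}

\begin{remark}[Other number formats]\label{rem:format}
Rounding to nearest serves only to make the output exact. With ReLU and real arithmetic we have $c_t=M/t\in[1,M]$, and every flag used is $0$ or at least $1$, so the proof is unchanged. Replacing $\ReLU(z)$ by $\GeLU(\Lambda z)/\Lambda$ introduces an error of at most $1/\Lambda$ per neuron. A filtration has at most $k$ distinct sets, so each output is a sum of at most $k$ nonzero updates. Each update comes from the embeddings through a bounded number of Lipschitz activations and linear maps with absolute row sums $n^{O(1)}$. Errors thus grow by a factor of at most $n^{O(1)}$. For any constant $c$, a polynomially large $\Lambda$ and $O(\log n)$ bits therefore give the tensors to within $n^{-c}$, in fixed or floating point and with any of the usual rounding rules.
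\end{remark}

\subsection{Proofs of the consequences}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
Use the construction above with $m=1$. Embed a generated vertex $u$ by the constant $1$ and a new $0/1$ flag $\ans_u$, and let the head of layer~2 also write $\seen\ans_u$. The sequence has length at most $8n^2+k\le M$. The flags \eqref{eq:edge} vanish on generated tokens, so $\tau_1$ is an indicator tensor at every decoding step. A fourth layer writes $\mu_\varphi=1\setminus(1-\tau_1(\varphi))$, which is $1$ for $\varphi=\varphi^*$ and $0$ otherwise. Give the answer token $u\in V$ the logit
\[
\sum_{j=1}^k\ \sum_{\varphi:\,\varphi(v'_j)=u}(k+1-j)\,\mu_\varphi\;-\;k\,\seen\ans_u ,
\]
the end token the logit $1/2$, and every other token the logit $0$. Since $\varphi^*$ is injective, the displayed logit equals $k+1-j\ge1$ if $u=\varphi^*(v'_j)$ and $u$ has not been printed. In all other cases it is at most $0$. Greedy decoding thus prints $\varphi^*(v'_1),\dots,\varphi^*(v'_k)$ and stops.
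\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Suppose the scores of a head are multiples of $M$ with a unique maximum. The other positions then have total weight at most $Me^{-M}<1/(2M)$, so after rounding the head copies exactly from the maximizing position.

Embed a token by the constant $1$, flags $\tok_u$ for the vertices, and a flag $b$ that is $1$ on vertices and colons and $0$ elsewhere. Embed position $t$ by $(t,t^2,\ind[t=1])$.

In layer~1, let position $t$ give position $s$ the score $M(2(t-1)s-s^2)$. For $t\ge2$ the unique maximum is at $s=t-1$, so the head writes a $0/1$ flag $b^-$ with $b^-(t)=b(t-1)$. A vertex token is a target exactly when it follows a vertex or a colon. The FFN can therefore write
\[
\tgt_u=\tok_u\setminus\big(1-b^-+\ind[t=1]\big),\qquad \src_u=(\tok_u\setminus0)-\tgt_u .
\]

In layer~2, use the score $M\big(s+M\sum_u\src_u(s)\big)$. The head copies the flags $\src_u$ of the most recent source, or zeros if there is none. The FFN computes \eqref{eq:edge} with these copies in place of the flags $\seen\src$. Whatever the order of the list, $\edge_{uv}$ is then positive exactly at a target $v$ whose most recent source is $u$.

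The head of layer~3 writes $\seen\edge_{uv}$, later heads output zero, and the FFNs of layers $3,\dots,m+2$ are as before. We have added $O(n)$ coordinates, and all new numbers are polynomially bounded.
\end{proof}

\end{document}
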